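# Learning Totally Positive Distributions using Binary Hierarchies Under Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers learning a totally positive (MTP₂) distribution on a $d$-dimensional grid of side $n$ from $N$ samples, with regret measured under log-loss. The minimax regret was known for nearly uniform distributions in two dimensions. We determine it up to logarithmic factors in every fixed dimension, with no further assumption. Until $N$ is large enough for the grid spacing to matter, it is $(n/N)^{4/(d+3)}$ for $d\le5$ and $(n/N)^{3/(d+1)}$ for $d\ge5$.

The proof places a binary hierarchy on each coordinate and shows that only a few nodes need to be learned. For $d=2$, a hierarchical classifier with separately trained nodes attains the rate using $O(\log^2 n)$ operations per sample.

## I. Introduction

Learning an arbitrary joint law of $d$ variables, each taking $n$ values, requires about $n^d$ samples. When the values are ordered, one often knows that the variables tend to increase together. The classical form of this assumption is *multivariate total positivity of order two* (MTP₂) [1]. It covers ferromagnets [2] and affiliated values in auctions [3]. For $d=2$ it describes soft classification of ordered classes with a monotone likelihood ratio.

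Maximum likelihood under such constraints is studied in [4], [5]. The closest work is that of Hütter, Mao, Rigollet and Robeva [6]. For $n\times n$ tables whose entries are all of order $n^{-2}$, they obtain the rate $n/N+N^{-2/3}$ up to logarithms, for $N$ between roughly $n^2$ and $n^6$. Their guarantees deteriorate with the smallest and largest entries, and they leave higher dimensions open. What total positivity alone provides has thus remained unknown, even for $d=2$.

We show that for all $N\ge n\ge2$ the minimax regret is, up to logarithmic factors,

$$
\rho=\begin{cases}
\min\left\{(n/N)^{\frac4{d+3}},\ n^d/N\right\}, & 2\le d\le5,\\[4pt]
\min\left\{(n/N)^{\frac3{d+1}},\ (n^{d-4}/N)^{\frac12},\ n^d/N\right\}, & d\ge5
\end{cases}\tag{1}
$$

(Theorems 2 and 4). For fixed dimension and accuracy, the number of samples is therefore nearly linear in $n$. For $d=2$ the exponent is $4/5$, which does not appear in the nearly uniform case. We also solve that case in every dimension (Corollary 2).

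Our starting point is an idea of Ben-Yishai and Ordentlich [7]. They express the log-loss regret of a multiclass model exactly as a weighted sum of binary regrets on a tree. They then *leverage* the model by projecting it onto the nodes and letting each node have its own parameters. We do this with one tree per coordinate. The constraints that couple the nodes are dropped from the estimator, and are used only to count the nodes that matter.

Several other ingredients are known. Our node terms are pointwise versions of interaction information [8], arranged as in a sparse grid [9]. Lemma 1 is inspired by the description of sublattices through their two-dimensional projections [10]. The lower bound, like that of [6], perturbs a strictly supermodular log-density.

Section II fixes notation and Section III gives the decomposition. Section IV counts the nodes, Section V constructs the estimators, and Section VI proves the lower bound. Section VII concludes.

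## II. Problem Formulation

Let $[n]=\{0,\dots,n-1\}$, and let $\vee,\wedge$ denote coordinatewise maximum and minimum. A distribution $P$ on $[n]^d$ is MTP₂ if

$$P(x\vee x')P(x\wedge x')\ge P(x)P(x')\quad\text{for all }x,x'.$$

For positive $P$ this says that $\log P$ is supermodular. The learner receives $N\ge n$ independent samples and outputs $\hat Q$. Its regret is $D(P\|\hat Q)$, and the minimax regret is

$$R^*=\inf_{\hat Q}\ \sup_{P\ \mathrm{MTP}_2}\mathbb E\,D(P\|\hat Q).$$

The regret dominates $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We write $A\lesssim B$ if $A\le C(\log 2N)^CB$, where $C$ depends only on $d$. We also set

$$\tau=(8N)^{-d-1},\qquad \psi(p,q)=p\log(p/q)-p+q .$$

We use two standard facts.

* MTP₂ is preserved by taking marginals, merging adjacent values, conditioning on a box, and passing the coordinates through independent totally positive channels [1].
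* Under an MTP₂ law, nondecreasing functions have nonnegative covariance (the FKG inequality [2]).

For $0<t\le1/2$, let $P^t$ result from passing each coordinate through the channel $K(v\mid u)\propto t^{|u-v|}$. Then $P^t$ is positive and MTP₂. It is within $4dt$ of $P$ in total variation, and its values at neighboring points differ by a factor of at most $1/t$.

In the upper bounds we assume that $n=2^m$, by padding with zeros. We also assume that $P$ is positive. This loses nothing, since our estimators have positive outputs and their risk is continuous in $P$.

## III. A Hierarchy on Every Coordinate

A *level* is a vector $j\in\{0,\dots,m\}^d$. Its *cells* are obtained by cutting coordinate $a$ into $2^{j_a}$ equal intervals. There are $J=(m+1)^d\lesssim1$ levels. Let $F_j(z)$ be the log-probability of the level-$j$ cell containing $z$, and define

$$g_j=\sum_{T\subseteq\{a:\,j_a>0\}}(-1)^{|T|}F_{j-\mathbf 1_T}.$$

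Telescoping in each coordinate gives

$$F_j=\sum_{i\le j}g_i,\qquad \log P=\sum_j g_j. \tag{2}$$

For $d=1$, this is the factorization of $P$ along a binary tree.

Fix a level with $k\ge1$ nonzero entries and ignore the other coordinates. Its cells are the points $y$ of a grid $\prod_{a=1}^k[2n_a]$, with $n_a\le n$. Their law, again denoted $P$, is MTP₂. Write $y=2x+\beta$ with $\beta\in\{0,1\}^k$. We call $x$ a *node* and $y$ one of its *corners*.

Let $C_T(y)$ be the set of corners of $x$ that agree with $y$ outside $T$. Then

$$g(y)=\sum_T(-1)^{|T|}\log P(C_T(y))=\log\frac{P(y)}{\bar P(y)}. \tag{3}$$

The last equality defines $\bar P(y)$, a prediction of $P(y)$ made from coarser cells only.

**Definition 1 (Active cells).** A cell $y$ is *alive* if $P(C_T(y))\ge\tau$ for all nonempty $T$. It is *$\delta$-active* if it is alive, $\max\{P(y),\bar P(y)\}\ge\tau$, and $|g(y)|\ge\delta$.

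## IV. Counting the Active Cells

### A. A partition into blocks

The region where $P$ is not negligible can be a narrow tube or have jagged boundaries. The next lemma cuts any set into pieces in which two coordinates can move freely. Let $x[a\leftarrow u]$ denote $x$ with coordinate $a$ replaced by $u$.

**Lemma 1 (Blocks).** Let $2\le k\le d$. Every $S\subseteq[n]^k$ can be partitioned into $\lesssim1$ classes. Each class has two distinguished coordinates and a partition into blocks $B_1,B_2,\dots$ such that:

1. Both distinguished coordinates increase strictly from any block to any later block.
2. If $x,x'$ share a block and $a$ is distinguished, then $x[a\leftarrow x'_a]$ is obtained by $\vee$ and $\wedge$ from $k+1$ operands in $S$.

*Proof.* For each pair $a<b$ and each value $v$ of coordinate $b$ in $S$, define

$$\mathrm{lo}(v)=\min\{s_a:s\in S,\ s_b\ge v\},\qquad \mathrm{hi}(v)=\max\{s_a:s\in S,\ s_b\le v\}.$$

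Both functions are nondecreasing. For $x\in S$, let $R_{ab}(x)=R_{ba}(x)$ be the largest dyadic interval that contains $x_a$ and lies in $[\mathrm{lo}(x_b),\mathrm{hi}(x_b)]$. By maximality, it is either the first dyadic interval of its length in $[\mathrm{lo}(x_b),\infty)$ or the last one in $(-\infty,\mathrm{hi}(x_b)]$.

Group the points by this alternative and by the length, for all pairs. There are at most $(2m+2)^{k^2}$ groups. Within a group, $R_{ab}$ is a nondecreasing function of $x_a$, and also a nondecreasing function of $x_b$.

If $R_{ab}(x)=R_{ab}(x')$, then $\mathrm{lo}(x_b)\le x'_a\le\mathrm{hi}(x_b)$. Hence there are $s,s'\in S$ with

$$s_a\ge x'_a,\quad s_b\le x_b,\qquad\qquad s'_a\le x'_a,\quad s'_b\ge x_b. \tag{4}$$

Exchanging $x$ and $x'$ shows that (4) also holds with $a$ and $b$ exchanged.

Within a group, assign each $x$ to a pair $\{a,b\}$ for which the level set of $R_{ab}$ through $x$ has the fewest points. Let $E$ be a level set of $R_{ab}$, and let $E'$ consist of its points assigned to $\{a,b\}$.

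For $c\notin\{a,b\}$, every level set of $R_{ac}$ that meets $E'$ has at least $|E|$ points. These sets and $E$ are intervals when the group is sorted by $x_a$. If three of them met $E'$, the middle one would be a proper subset of $E$, which is impossible. So $R_{ac}$ takes at most two values on $E'$, and likewise $R_{bc}$.

Split $E'$ into at most $4^k$ numbered parts on which all these functions are constant. A class is specified by a group, a pair and a part number. Its blocks are the corresponding parts, ordered by $R_{ab}$. This gives property 1.

For property 2, suppose $x'_a\ge x_a$. For every $c\ne a$, (4) provides $s^c\in S$ with $s^c_a\ge x'_a$ and $s^c_c\le x_c$. Then

$$x[a\leftarrow x'_a]=x\vee\Big(x'\wedge\bigwedge_{c\ne a}s^c\Big).$$

The case $x'_a\le x_a$ is dual. ∎

### B. Nodes of a supermodular function

Let $f\le0$ be supermodular on $\prod_{a=1}^k[2n_a]$. A node is *$\Lambda$-heavy* if $f\ge-\Lambda$ at all its corners. Since $f\le0$, the meet and join of a $\Lambda$-heavy node and a $\Lambda'$-heavy node are $(\Lambda+\Lambda')$-heavy.

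A *face term* in directions $a,b$ is a quantity

$$f(y+e_a+e_b)-f(y+e_a)-f(y+e_b)+f(y)\ge0 .$$

For a nonempty proper subset $G$ of the coordinates, put

$$I_G(x)=f(2x+\mathbf 1)+f(2x)-f(2x+\mathbf 1_G)-f(2x+\mathbf 1_{G^c}).$$

Raise the coordinates of $G$ one at a time, and likewise those of $G^c$, in any orders. This writes $I_G(x)$ as a sum of $|G||G^c|$ face terms of $x$, each with $a\in G$ and $b\notin G$. We call $x$ *$\delta$-connected* if $I_G(x)\ge\delta$ for every such $G$.

Now apply Lemma 1 to a set of $\Lambda$-heavy nodes. Let $a$ be distinguished, and let $B$ be a subset of a block whose nodes agree outside $\{a,b\}$. For any fixed bits outside $\{a,b\}$,

$$\sum_{x\in B}(\text{face term of $x$ in directions }a,b)\le2(k+1)\Lambda. \tag{5}$$

To see this, sum the face terms over the whole bounding rectangle of these faces. The sum telescopes to the four corners of the rectangle. The two corners with a positive sign contribute at most zero. The other two belong to nodes of the form $x[a\leftarrow x'_a]$, which are $(k+1)\Lambda$-heavy.

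**Lemma 2 (Connected nodes).** Let $\Lambda\lesssim1$ and $\delta\le1$. Let $S$ be a set of $\Lambda$-heavy, $\delta$-connected nodes, and let $S_A$ be its projection on the coordinates $A$.

(a) If $k=2$, then $|S|\lesssim n\delta^{-1/2}$.

(b) If $k\ge3$, then $|S|\lesssim\delta^{-1}\max_{|A|=k-2}|S_A|$.

(c) If $k\ge3$, then $|S|\lesssim n\delta^{-(k-2)}$.

*Proof.* It suffices to bound one class of Lemma 1. Call its distinguished coordinates $1$ and $2$.

(a) Let $n_B$ be the total number of values that the two coordinates take in a block $B$. Then $|B|\le n_B^2$, while (5) gives $|B|\lesssim1/\delta$. Thus $|B|\lesssim n_B\delta^{-1/2}$. Property 1 gives $\sum_Bn_B\le2n$.

(b) Since $I_{\{1,2\}}(x)\ge\delta$, some face term of $x$ with $a\in\{1,2\}$ and $b\ge3$ is at least $\delta/k^2$. Split the class by $a$, $b$ and the remaining bits of this face. Fixing the coordinates outside $\{a,b\}$ fixes the other distinguished coordinate, and hence the block. By (5), only $\lesssim1/\delta$ nodes remain.

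(c) We use induction on $k$. The case $k=3$ follows from (b), so let $k\ge4$.

Fix a block $B$, and let $y=2\bigwedge B$ and $y'=2\bigvee B+\mathbf 1$. The point $y'[1\leftarrow y_1]$ is a corner of the node $\bigvee_{c\ne1}x^c[1\leftarrow x'_1]$, where $x^c\in B$ maximizes coordinate $c$ and $x'\in B$ minimizes coordinate $1$. So $f\ge-k^2\Lambda$ there. The same holds at $y[1\leftarrow y'_1]$, by duality.

The increment $\Delta_u(z)=f(u+1,z)-f(u,z)$ is nondecreasing in $z$. Telescoping gives

$$\sum_{u=y_1}^{y'_1-1}\big(\Delta_u(y'_{-1})-\Delta_u(y_{-1})\big)\le2k^2\Lambda .$$

All summands are nonnegative. For $x\in B$, the summand $u=2x_1$ is at least $I_{\{1\}}(x)\ge\delta$. So coordinate $1$ takes $\lesssim1/\delta$ values in $B$, and the same is true of coordinate $2$.

For $a=1,2$, let $r_a(x)$ be the rank of $x_a$ among the values of coordinate $a$ in its block. Split the class into $\lesssim1/\delta$ parts according to $r_1-r_2$. In each part, the distinct pairs $(x_1,x_2)$ form a sequence $(u_i,v_i)$, of length at most $n$, that increases strictly in both entries.

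Merge the two coordinates through the increasing map

$$2i+\beta\mapsto(2u_i+\beta,\ 2v_i+\beta),\qquad\beta\in\{0,1\}.$$

This gives a nonpositive supermodular function of $k-1$ coordinates. The nodes of the part remain $\Lambda$-heavy and $\delta$-connected. By induction, each part has $\lesssim n\delta^{-(k-3)}$ nodes. ∎

### C. From nodes to probabilities

**Theorem 1 (Few cells are active).** Fix a level with $k\ge2$. Let $\tau\le\delta\le1$, and let $Y$ be the set of $\delta$-active cells.

(a) $|Y|\lesssim n\delta^{-1/2}$ if $k=2$, and $|Y|\lesssim n\delta^{-(k-2)}$ if $k\ge3$.

(b) If $k\ge3$ and $W\ge1$, there is $Y'\subseteq Y$ with

$$|Y'|\lesssim\frac{n\min\{W,n\}^{k-3}}{\delta},\qquad P(Y\setminus Y')\lesssim\frac1{\delta W^2}+\tau .$$

*Proof.* *Smoothing.* Keep $Y$ fixed, and replace the law of this level by $P^t$, where $4kt=c\delta\tau$ and $c=c(d)$ is small. Every probability changes by at most $c\delta\tau$, which accounts for the term $\tau$ in (b).

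For $y\in Y$, the quantity $\log\bar P(y)$ changes by $O_d(c\delta)$, since $y$ is alive. If $P(y)\ge\tau$, then $\log P(y)$ changes by $O(c\delta)$. Otherwise $\bar P(y)\ge\tau$, and the new mass of $y$ is at most $(e^{-\delta}+c\delta)\bar P(y)$. In both cases the new value of $|g(y)|$ is at least $\delta/2$.

Every corner of the node of $y$ now has mass at least $t^k\tau2^{-k-1}$. So the set $S$ of nodes with a corner in $Y$ is $\Lambda$-heavy for $f=\log P^t$, with $\Lambda\lesssim1$. From here on, $P$ denotes the smoothed law.

*Proof of (a).* Fix $x\in S$ and $G$. For a corner $2x+\beta$, the quantity

$$f(2x+\beta)-f(2x+(\beta_G,0))-f(2x+(0,\beta_{G^c}))+f(2x)$$

is a partial sum in one of the face expansions of $I_G(x)$. It therefore lies in $[0,I_G(x)]$.

Thus, on the corners of $x$, $P$ is within a factor $e^{I_G(x)}$ of a function of $\beta_G$ times a function of $\beta_{G^c}$. For such a product the alternating sum (3) vanishes. Hence $|g(y)|\le2^kI_G(x)$, and $x$ is $\delta2^{-k-1}$-connected. Parts (a) and (c) of Lemma 2 now apply.

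*Passing to a pair of coordinates.* Fix $a\ne b$. The marginal of these two coordinates has nodes $\nu=(x_a,x_b)$. Let $I(\nu)$ be the face term of its logarithm, and let $Y_\nu$ be the cells of $Y$ that project to $\nu$. We claim that

$$P(Y_\nu)\le C_d\,P(\nu)I(\nu)/\delta. \tag{6}$$

For $T$ disjoint from $\{a,b\}$, define

$$\pi_T(y)=\log\frac{P(C_T(y))\,P(C_{T\cup\{a,b\}}(y))}{P(C_{T\cup\{a\}}(y))\,P(C_{T\cup\{b\}}(y))}.$$

Then $g=\sum_T(-1)^{|T|}\pi_T$. So each $y\in Y$ has some $T$ with $|\pi_T(y)|\ge\delta':=\delta2^{-k}$.

Fix $T$. Let $Z$ list the coordinates outside $\{a,b\}$, omitting the last bit of those in $T$. For $y$ as above, the event $\{\nu,Z=z\}$ that contains $y$ is $C_{T\cup\{a,b\}}(y)$. Given this event, the bits $\beta_a,\beta_b$ have nonnegative covariance, and

$$P(\nu,z)\operatorname{Cov}(\beta_a,\beta_b\mid \nu,z)=P(C_T(y))\,\big|1-e^{-\pi_T(y)}\big|\ge P(C_T(y))\,\delta'/2 .$$

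Each event $\{\nu,Z=z\}$ consists of four sets of the form $C_T$. So the cells of $Y_\nu$ that use this $T$ have total mass at most

$$(8/\delta')\,P(\nu)\,\mathbb E\big[\operatorname{Cov}(\beta_a,\beta_b\mid \nu,Z)\,\big|\,\nu\big].$$

Given $\nu$, the vector $Z$ is MTP₂, and both $\mathbb E[\beta_a\mid \nu,Z]$ and $\mathbb E[\beta_b\mid \nu,Z]$ are nondecreasing in $Z$. By FKG and the law of total covariance, the last expectation is at most $\operatorname{Cov}(\beta_a,\beta_b\mid \nu)$. If $p$ is the law of the two bits given $\nu$, this covariance equals $p_{00}p_{11}(1-e^{-I(\nu)})\le I(\nu)$. Summing over $T$ proves (6).

*Proof of (b).* The nodes of $S_{\{a,b\}}$ are $\Lambda$-heavy for the marginal. Partition them by Lemma 1. In a block $B$, call $\nu$ *large* if $P(\nu)>P(B)/W^2$.

By (5) and (6), the cells of $Y$ above the remaining nodes of $B$ have mass $\lesssim P(B)/(\delta W^2)$. Remove these cells, for all blocks and all pairs, and call the remainder $Y'$. For each pair the blocks are disjoint, so the removed mass is $\lesssim1/(\delta W^2)$.

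A block has fewer than $W^2$ large nodes. Hence fewer than $W$ values of $x_a$ occur in more than $W$ of them. Call these values crowded. To each uncrowded value of $x_a$, attach the list of its partners $x_b$ in large nodes. To each value of $x_b$ in the block, attach the list of crowded values.

A value occurs in at most one block per class, so the combined lists have length $\lesssim W$. For every node $x$ of $Y'$ and every pair of coordinates, one of the two values is in the list of the other. This defines a tournament on the coordinates.

Every tournament has a Hamiltonian path. So any $k-2$ coordinates of $x$ can be specified by an ordering, one value, and $k-3$ list entries. There are $\lesssim n\min\{W,n\}^{k-3}$ possibilities, and Lemma 2(b) completes the proof. ∎

## V. Training the Nodes

The estimator mixes all models in which a small number of the terms in (2) are nonzero. These terms are chosen freely, and the models need not be totally positive.

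**Theorem 2 (Upper bound).** $R^*\lesssim\rho$.

*Proof.* Let $\eta$ be a power of two in $(\frac1{4J},\frac1{2J}]$. Let $\epsilon$ be the largest power of two not exceeding $\min\{\sqrt\rho,\eta\}$. Then $\epsilon^2\le\rho\lesssim\epsilon^2$ and $\epsilon\ge\tau$. Also $n^d\tau\le1/N\le\rho$.

*A short description of $P$.* At levels with $k=1$, select all cells. At the other levels, select all $\eta$-active cells. In addition, for each power of two $\delta\in[\epsilon,\eta)$, select the smaller of the sets $Y$ and $Y'$ in Theorem 1, with $W=\sqrt\delta/\epsilon$. For $k=2$, select $Y$.

On selected cells of mass at least $\tau$, let $\hat g_j$ be $g_j$ rounded to a multiple of $\epsilon$. Put $\hat g_j=0$ elsewhere. Finally, *mark* the alive cells with $P(y)<\tau$ and $\bar P(y)\ge e\tau$. Marked cells are $1$-active, so they are among those selected.

Unselected cells with $P(y)\ge\tau$ and $\delta\le|g_j(y)|<2\delta$ have total mass $\lesssim\epsilon^2/\delta^2+\tau$. Consequently, over the cells of mass at least $\tau$,

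$$\max_y|\hat g_j(y)-g_j(y)|\le\eta,\qquad\sum_yP(y)\big(\hat g_j(y)-g_j(y)\big)^2\lesssim\rho. \tag{7}$$

*Its length.* The levels with $k=1$ and the $\eta$-active cells contribute $\lesssim n$ cells. For each $\delta\in[\epsilon,\eta)$, Theorem 1 gives the following counts.

* For $k=2$, the count is $\lesssim n\epsilon^{-1/2}$.
* For $3\le k\le5$, part (b) gives $n\delta^{(k-5)/2}\epsilon^{-(k-3)}\le n\epsilon^{-(k-1)/2}$.
* For $k\ge5$, the count is $\lesssim n\epsilon^{-2(k-2)/3}$, by part (a) if $\delta\ge\epsilon^{2/3}$ and by part (b) otherwise. Part (b) also gives $n^{k-4}W^2/\delta=n^{k-4}\epsilon^{-2}$.

No level has more than $n^d$ cells. The number $s$ of selected cells therefore satisfies

$$s\lesssim\begin{cases}\min\{n\epsilon^{-(d-1)/2},\ n^d\},&d\le5,\\ \min\{n\epsilon^{-2(d-2)/3},\ n^{d-4}\epsilon^{-2},\ n^d\},&d\ge5.\end{cases}$$

Using the term that corresponds to the minimizer in (1), we get $s\lesssim N\rho$. Each selected cell, with its value and mark, takes $\lesssim1$ bits to describe, since $|g_j|\le2^d\log(1/\tau)$ on cells of mass at least $\tau$.

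*Decoding.* Let $\hat F_j=\sum_{i\le j}\hat g_i$. Call $z\in[n]^d$ *retained* if none of its cells is marked and $\hat F_j(z)\ge\log\tau+2$ for all $j$. Put $q(z)=\exp\sum_j\hat g_j(z)$ at retained points and $q(z)=\tau$ elsewhere.

If $P(z)\ge e^3\tau$, then $z$ is retained, by (2) and (7).

Conversely, suppose $P(z)<\tau$. Take a minimal level $j$ whose cell $y\ni z$ has mass below $\tau$. This cell is alive, and $\hat g_j(y)=0$. If it is not marked, then

$$\hat F_j(z)\le\log\bar P(y)+J\eta<\log\tau+2 .$$

So $z$ is not retained.

At a retained point, $e_z=\log(q(z)/P(z))$ thus satisfies $|e_z|\le1/2$, and $\psi(P(z),q(z))\le P(z)e_z^2$. At any other point, $\psi(P(z),q(z))=O(\tau)$. Let $Q$ be the normalization of $q$. Using $\log u\le u-1$, Cauchy–Schwarz over the $J$ levels, and (7), we obtain

$$D(P\|Q)\le\sum_z\psi(P(z),q(z))\lesssim\rho .$$

*Mixing.* The decoded descriptions form a finite set $\mathcal Q$, independent of $P$, with $\log|\mathcal Q|\lesssim N\rho$. We apply the progressive mixture rule [11]. Let $\hat Q_i$ be the Bayes predictor after $i$ samples under the uniform prior on $\mathcal Q$. The chain rule gives

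$$\sum_{i=0}^N\mathbb E\,D(P\|\hat Q_i)\le\log|\mathcal Q|+(N+1)D(P\|Q).$$

By convexity, the average of the $\hat Q_i$ has expected regret $\lesssim\rho$. ∎

### A. A leveraged classifier for two dimensions

For $d=2$ the nodes can be trained one at a time. Regard $X_1$ as the observation and $X_2$ as the class. Estimate the law of $X_1$ by the add-one rule, whose regret is at most $n/N$.

At each internal node $v$ of the dyadic tree of classes, run a separate context-tree weighting predictor [12] on the samples with $X_2\in v$. It predicts the next bit of $X_2$, using the binary digits of $X_1$ as context, most significant first. This architecture is known in data compression [13]. Output the predictor reached after a uniformly random number of samples in $\{0,\dots,N\}$.

We use the guarantee of [12]. On any sequence of length at most $N+1$, the cumulative log-loss exceeds that of any rule constant on $s$ dyadic intervals partitioning $[n]$ by $O(s\log 2N)$.

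**Theorem 3 (Two dimensions).** This estimator uses $O(\log^2n)$ arithmetic operations per sample or probability query. Its expected regret is $\lesssim\min\{(n/N)^{4/5},n^2/N\}$.

*Proof.* Each sample visits $m$ nodes and $m+1$ contexts at each, which gives the running time. The log-loss of the classifier is the sum of its node losses. So against any fixed hierarchical classifier with $s$ intervals in total, the expected excess regret is $\lesssim s/N$. The true classifier has $s\le n^2$, which gives the second bound.

For the first bound, let $\epsilon=\min\{(n/N)^{2/5},1/m\}$. For each $v$, start from $[n]$ and halve an interval $A$ whenever some node $A'\times v$ with $A'\subseteq A$ has an $\epsilon$-active corner. Theorem 1(a) gives $s\lesssim n\epsilon^{-1/2}$. On each resulting interval $A$, give a child $u$ of $v$ the probability $q=P(u\mid v,A)$.

Write $p=P(u\mid v,x_1)$. By the exact decomposition of [7], this classifier has regret

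$$\sum_v\sum_{x_1}P(x_1,v)\sum_{u\text{ child of }v}\psi(p,q).$$

Let $A=A_0\supset\dots\supset A_r=\{x_1\}$ be the dyadic path, and let $p_i=P(u\mid v,A_i)$. For $i\ge1$, the cell $A_i\times u$ is not $\epsilon$-active, and its value of $g$ is $\log(p_i/p_{i-1})$.

If $P(x_1,u)\ge\tau$, then $|\log(p/q)|\le m\epsilon\le1$. These terms contribute $\lesssim\epsilon^2$ in total.

If $P(x_1,u)<\tau$, we claim that $P(x_1,v)q\le e^2\tau$. Let $i$ be the first index with $P(A_i\times u)<\tau$. The claim is immediate if $i=0$ or $P(x_1,v)<\tau$. Otherwise $A_i\times u$ is alive and not $\epsilon$-active, so its prediction $P(A_i\times v)p_{i-1}$ is at most $e\tau$. The claim follows because $q\le ep_{i-1}$.

Since also $q\ge P(x_1,u)$, each such term is $O(\tau\log(1/\tau))$. The total regret is therefore $\lesssim\epsilon^2+n^2\tau+n\epsilon^{-1/2}/N\lesssim(n/N)^{4/5}$. ∎

## VI. A Matching Lower Bound

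The hard distributions live on a chain of cubes along the diagonal. Inside each cube, the log-density bends across a slab, and this bend leaves room for arbitrary small perturbations.

**Theorem 4 (Lower bound).** For every estimator, some MTP₂ distribution has $\mathbb E\,h^2(P,\hat Q)\ge c_d\rho$.

*Proof.* Fix integers $2\le w\le n$ and $1\le t\le w$. For $x\in[w]^d$ write $|x|=\sum_ax_a$. Choose $s_0\ge0$ to maximize the size of the slab

$$U=\{x\in[w]^d:s_0\le|x|<s_0+t\}.$$

Then $|U|\ge\max\{2,tw^{d-1}/(2d)\}$. Define

$$f(x)=\delta\sum_{r=s_0-1}^{s_0+t}(|x|-r)_+,\qquad\delta=\frac1{3dtw}.$$

We have $0\le f\le1$. All face terms of $f$ are nonnegative, and those of unit squares that touch $U$ equal $\delta$.

Place $M=\lfloor n/w\rfloor$ copies of $[w]^d$ consecutively along the diagonal. Let $P_0\propto e^f$ on these copies and $P_0=0$ elsewhere. Its positive values lie in $[\mu,e^2\mu]$, where $\mu=1/(eMw^d)$.

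In each copy, form at least $|U|/3$ disjoint pairs of points of $U$. Let $\sigma$ assign a sign to each pair. Obtain $P_\sigma$ by moving mass $\gamma\mu$ within each pair, in the direction given by its sign, where $\gamma\le\delta/8$.

Log-probabilities change by at most $\delta/4$, so all face terms inside each copy remain nonnegative. Points in different copies are comparable. Hence every $P_\sigma$ is MTP₂.

Flipping one sign gives a squared Hellinger distance of order $\gamma^2\mu$, and $h^2$ is additive over the pairs. Take $\gamma^2=c\min\{\delta^2,1/(N\mu)\}$ with $c$ small. The laws of the sample under neighboring sign vectors are then within $1/2$ in total variation. Assouad's lemma [14] bounds the risk from below by a constant times

$$M|U|\gamma^2\mu\ \ge\ c_d\min\Big\{\frac1{tw^3},\ \frac{tMw^{d-1}}N\Big\}. \tag{8}$$

Use $M\ge n/(2w)$ and choose the parameters as follows, up to a factor of two.

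| Range | $w$ | $t$ | Order of (8) |
|---|---|---|---|
| $d\le5,\ N\le n^{d+4}$ | $(N/n)^{1/(d+3)}$ | $w$ | $(n/N)^{4/(d+3)}$ |
| $d\ge5,\ N\le n^{d+2}$ | $(N/n)^{1/(d+1)}$ | $1$ | $(n/N)^{3/(d+1)}$ |
| $d\ge5,\ n^{d+2}\le N\le n^{d+4}$ | $n$ | $(N/n^{d+2})^{1/2}$ | $(n^{d-4}/N)^{1/2}$ |
| $N\ge n^{d+4}$ | $n$ | $n$ | $n^d/N$ |

Each entry of the last column is at least $\rho$. ∎

Theorems 2 and 4, together with $h^2\le D$, give the main result.

**Corollary 1 (Minimax regret).** For all $d\ge2$ and $N\ge n\ge2$,

$$c_d\,\rho\le R^*\le C_d(\log2N)^{C_d}\rho .$$

The same bounds hold for squared Hellinger loss.

The method also extends the setting of [6] to every dimension.

**Corollary 2 (Nearly uniform tables).** Let $n$ be a power of two and $n\le N\le n^{d+2}$. Over MTP₂ distributions with all entries in $[n^{-d}/4,\,4n^{-d}]$, the minimax regret is, up to logarithmic factors,

$$n/N+N^{-\min\{4/(d+4),\ 3/(d+2)\}}.$$

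*Proof.* All nodes are now heavy. So (5), and the bound of $\lesssim1/\delta$ values per coordinate in the proof of Lemma 2(c), apply to the whole grid at once.

At a level with $k\ge2$, order the sides so that $n_1\ge n_2\ge\cdots$. By (5) and (6), the $\delta$-active cells have mass $\lesssim1/(\delta n_1n_2)$. If $n_2>W$, we may therefore take $Y'=\emptyset$.

Otherwise, take $Y'=Y$. Each node with an active corner has a face term $\gtrsim\delta$ in directions $1,b$, for some $b$. Fixing the other $k-2$ coordinates and applying (5) gives $|Y'|\lesssim\min\{W,1/\delta\}^{k-2}/\delta$. For $W=\sqrt\delta/\epsilon$ and $\delta\ge\epsilon$, this is at most $\epsilon^{-\max\{k/2,\,2(k-1)/3\}}$.

The proof of Theorem 2 now gives regret

$$\lesssim\ \epsilon^2+\frac{n+\epsilon^{-\max\{d/2,\,2(d-1)/3\}}}{N}.$$

Optimizing $\epsilon$ proves the upper bound.

For the lower bound, use the construction of Theorem 4 with $M=1$ and $w$ a power of two. Spread each point uniformly over a cube of side $n/w$. In (8), take either $t=w\asymp N^{1/(d+4)}$, or $t=1$ and $w\asymp N^{1/(d+2)}$. The term $n/N$ follows from Assouad's lemma applied to one marginal of a product distribution. ∎

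## VII. Concluding Remarks

We have determined the cost of learning a totally positive distribution on a grid, in every fixed dimension and without conditions on its entries. Decomposing the log-probability along binary hierarchies turned this question into a count of nodes. The count also explains the change of exponent at $d=5$. Below that dimension, the hardest distributions spread their dependence throughout a tube around the diagonal. Above it, they concentrate it on thin slabs.

Our bounds match only up to a power of $\log N$ that grows with $d$, so they do not address growing dimension. The estimator is computationally efficient for $d=2$. Whether the rate (1) can be attained in polynomial time for $d\ge3$ remains open.
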